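\documentclass[11pt]{article}
\usepackage[margin=1.09in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\numberwithin{equation}{section}

\title{A Short Proof of Linear Convergence\\ of Gradient Descent for Residual Networks of Any Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Cont, Rossier and Xu on the linear convergence of gradient descent for residual networks of constant width. The proof consists of one estimate and one induction: on a ball of fixed radius, the Jacobian of the network is close to that of a well-conditioned linear model, so every gradient step contracts the training error and the iterates stay in the ball. The same argument gives a stronger statement, which holds at every depth and for all times, allows larger learning rates, and has no additive error term.
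\end{abstract}

\tableofcontents

\section{Introduction}

The training loss of a nonlinear residual network is not convex, and most guarantees that gradient descent minimizes it require very wide layers. Cont, Rossier and Xu \cite[Theorem 3.5]{CRX} obtained a guarantee for networks whose width equals the dimension of the data and whose depth $L$ is large. For nearly orthogonal inputs, small initial weights and a small initial loss, they bound the loss by an exponentially decaying term plus an error of order $L^{-1}\log L$, as long as the sum of the learning rates is at most of order $\log L$.

In this paper we prove their theorem, with all its constants, by comparing the network with its linearization at zero weights. The comparison requires only that the weights be small in the Euclidean norm taken over all layers together. How they vary from one layer to the next plays no role.

\subsection{Convergence proofs for residual networks}

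Three lines of work are relevant here: the original proof, general criteria for nonlinear least squares, and results on other residual architectures.

The proof in \cite{CRX} bounds the gradient from below at the first layer, and carries this bound to the other layers by comparing the gradients of neighbouring layers. For this, neighbouring weights must stay within $\OO(L^{-1})$ of each other during training. The argument therefore combines evolution inequalities for two norms of the weights, a bound on the Hessian, a descent lemma and two Gr\"onwall inequalities in a joint induction on three quantities. The passage between layers loses a term of order $L^{-1}$, whose accumulation causes the additive error and the finite horizon. We know of no earlier simplification of this proof.

Among the general criteria, those of Liu, Zhu and Belkin \cite{LZB} and Chatterjee \cite{Cha} deduce convergence from a local Polyak--{\L}ojasiewicz inequality and a second-order bound on the loss. The closest to our argument is that of Oymak and Soltanolkotabi \cite[Theorem 2.1]{OS}, which assumes a well-conditioned Jacobian that varies little on a ball. Two devices in our induction are taken from their proof: updating the error through the Jacobian averaged along a step, and controlling a weighted sum of a distance in parameter space and the norm of the error. Comparison with a fixed linear model is also an established idea \cite{COB,DLLWZ,HS}. Such criteria leave their hypotheses to be checked for each architecture. Here one first-order estimate does this, and it is strong enough for the convergence argument to be given in full in a few lines.

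Convergence from a small initial loss is known for linear residual networks \cite{BHL,ZLG}. Barboni, Peyr\'e and Vialard \cite{BPV} prove it for residual blocks that are linear in their parameters; like us, they measure the weights in an $L^2$ norm over the depth. MacDonald et al.\ \cite{MVSL} treat normalized layers. Sander, Ablin and Peyr\'e \cite{SAP} for linear blocks, and Marion et al.\ \cite{MWSB} for two-layer blocks, study gradient flow and show that it preserves the regularity of the weights across layers. These results concern other models and do not contain the theorem of \cite{CRX}.

\subsection{Contributions}

We keep the network, the loss and the algorithm of \cite{CRX}, with $N$ training points in $\R^d$.
\begin{itemize}
\item \textbf{A single estimate on the network.} Lemma \ref{lem:jacobian} places the Jacobian within $1/4$ of an explicit operator on the ball of radius $1/16$, whatever the values of $L$, $d$ and $N$. It takes the place of the gradient, Hessian and layerwise estimates of the original proof.
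\item \textbf{Linear convergence at every depth.} Theorem \ref{thm:main} shows that, for any learning rates $\eta(t)\le N$, step $t$ multiplies the loss by at most $\exp(-\eta(t)/(2N))$. The theorem of \cite{CRX}, restated as Corollary \ref{cor:crx}, follows at once.
\item \textbf{Layerwise bounds as a consequence.} The original proof also shows that the weights are $\OO(L^{-1/2})$ and their increments across layers are $\OO(L^{-1})$. We do not need these bounds, but Proposition \ref{prop:layers} recovers them for all times.
\end{itemize}

\paragraph{Notations}
We write $\norm{M}_F$ for the Frobenius norm of a matrix, and $\norm{\alpha}_F^2=\sum_{k}\norm{\alpha_k}_F^2$ for a weight vector $\alpha=(\alpha_1,\dots,\alpha_L)\in\R^{L\times d\times d}$. Inner products and adjoints $P^*$ refer to these norms. The symbol $\norm{\cdot}_2$ stands for the Euclidean norm of a vector, and for the operator norm of a matrix or of a linear map between Euclidean spaces. We use without comment that $\norm{MH}_F\le\norm{M}_F\norm{H}_2$ and $\norm{H}_2\le\norm{H}_F$. Scalar functions act on matrices entrywise, $\odot$ is the entrywise product, and $\mathbf 1$ is the matrix of ones.

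\section{Residual networks in matrix form}\label{sec:model}

Let $X,Y\in\R^{d\times N}$ have as columns the inputs $x_1,\dots,x_N$ and the targets $y_1,\dots,y_N$. Given a depth $L\ge1$, an activation function $\sigma$ and weights $\alpha\in\R^{L\times d\times d}$, the hidden states of the $N$ inputs are the columns of the matrices
\begin{equation}\label{eq:net}
H_0=X,\qquad H_k=H_{k-1}+\delta\,\sigma(\alpha_kH_{k-1}),\quad k=1,\dots,L,\qquad\text{where }\delta=L^{-1/2}.
\end{equation}
The output and the mean-squared error are
\[
F(\alpha)\coloneqq H_L,\qquad J_L(\alpha)\coloneqq\frac1{2N}\norm{F(\alpha)-Y}_F^2 .
\]
Let $A(t)$ be the iterates of gradient descent on $J_L$ with learning rates $\eta(t)>0$, which may depend on $L$. In terms of the error $R(t)\coloneqq F(A(t))-Y$ and the Jacobian $DF$, they satisfy
\begin{equation}\label{eq:gd}
\Delta A(t)\coloneqq A(t+1)-A(t)=-\eta(t)\nabla J_L(A(t))=-\frac{\eta(t)}{N}\,DF(A(t))^*R(t).
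\end{equation}
Set $J_0\coloneqq J_L(A(0))$. The hypotheses of Cont, Rossier and Xu are as follows.

\begin{assumption}[{\cite[Assumption 2.1]{CRX}}]\label{ass:crx}
For some $c_0>0$:
\begin{itemize}
\item[(i)] $\sigma$ is $C^2$ with $\sigma'(0)=1$, and $\abs{\sigma(z)}\le\abs z$, $\abs{\sigma'(z)}\le1$, $\abs{\sigma''(z)}\le1$ on $\R$;
\item[(ii)] $\delta=L^{-1/2}$, as in \eqref{eq:net};
\item[(iii)] the $x_i$ and $y_i$ are unit vectors, and $\abs{\langle x_i,x_j\rangle}\le(8N)^{-1}e^{-4c_0}$ whenever $i\ne j$;
\item[(iv)] every row of every $A_k(0)$ has norm at most $2^{-9/2}N^{-1/2}d^{-1/2}e^{-4.2c_0}L^{-1}$;
\item[(v)] $J_0\le2^{-15}3^{-2}N^{-2}d^{-1}c_0^2e^{-8.2c_0}$.
\end{itemize}
\end{assumption}

We work with the network \eqref{eq:net} under weaker conditions.

\begin{assumption}\label{ass:weak}\
\begin{itemize}
\item[(a)] Activation: $\sigma$ is $C^1$, and $\abs{\sigma(z)}\le\abs z$, $\abs{\sigma'(z)}\le1$, $\abs{\sigma'(z)-1}\le\abs z$ on $\R$.
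\item[(b)] Inputs: $\norm{X^\top X-I}_2\le\frac18$.
\item[(c)] Starting point: $\norm{A(0)}_F+6\norm{R(0)}_F\le\frac1{16}$.
\end{itemize}
\end{assumption}

Assumption \ref{ass:crx} implies Assumption \ref{ass:weak} for every $L\ge1$. Indeed, (a) follows from (i) by the mean value theorem. By (iii), the $N^2$ entries of $X^\top X-I$ are at most $(8N)^{-1}$ in absolute value, so even its Frobenius norm is at most $1/8$. Finally, $A(0)$ has $Ld$ rows and $c_0e^{-4.1c_0}\le1$, so (iv) and (v) give
\begin{equation}\label{eq:start}
\norm{A(0)}_F\le2^{-9/2}<\frac3{64},\qquad 6\norm{R(0)}_F=6\sqrt{2NJ_0}\le\frac{6}{2^7\cdot3}=\frac1{64},
\end{equation}
and (c) follows.

\section{Dynamics of the error under gradient descent}

Section \ref{sec:jacobian} compares the Jacobian of the network with the linear map
\[
\Lambda\colon\R^{L\times d\times d}\to\R^{d\times N},\qquad \Lambda B\coloneqq\delta\sum_{k=1}^LB_kX,
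\]
which is its value at zero weights. Section \ref{sec:convergence} deduces the convergence theorem. Section \ref{sec:layers} is a complement and is not used in that proof.

The map $\Lambda$ is well conditioned at every depth. Each of the $L$ components of $\Lambda^*R$ equals $\delta RX^\top$, and $L\delta^2=1$, so $\Lambda\Lambda^*R=RX^\top X$. Hence (b) gives
\begin{equation}\label{eq:Lambda}
\norm{\Lambda\Lambda^*-I}_2\le\frac18,\qquad\norm{\Lambda}_2=\norm X_2\le\frac98 .
\end{equation}

\subsection{A bound on the Jacobian of the network}\label{sec:jacobian}

The depth drops out of the next estimate because, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\delta\sum_{k=1}^L\norm{B_k}_F\le\norm B_F\qquad\text{for all }B\in\R^{L\times d\times d}.
\end{equation}

\begin{lemma}\label{lem:jacobian}
Under Assumption \ref{ass:weak} (a)--(b), if $\norm\alpha_F\le\frac1{16}$, then $\norm{DF(\alpha)-\Lambda}_2\le\frac14$.
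\end{lemma}

\begin{proof}
Fix $B$ with $\norm B_F=1$, and let $V_k$ be the derivative of $H_k$ at $\alpha$ in the direction $B$, so that $V_L=DF(\alpha)B$. Differentiating \eqref{eq:net} gives
\begin{equation}\label{eq:tangent}
V_0=0,\qquad V_k=V_{k-1}+\delta\,S_k\odot(B_kH_{k-1}+\alpha_kV_{k-1}),\qquad S_k\coloneqq\sigma'(\alpha_kH_{k-1}).
\end{equation}
Let $u\coloneqq\max_{0\le k\le L}\norm{H_k}_2$ and $v\coloneqq\max_{0\le k\le L}\norm{V_k}_F$. Sum the increments in \eqref{eq:net} and in \eqref{eq:tangent}, using $\abs{\sigma(z)}\le\abs z$, $\abs{\sigma'}\le1$, and \eqref{eq:cs} for both $\alpha$ and $B$. For every $k$ this gives
\[
\norm{H_k-X}_F\le\frac u{16},\qquad\norm{V_k}_F\le u+\frac v{16}.
\]
Thus $u\le\frac98+\frac u{16}$ and $v\le u+\frac v{16}$, whence $u\le\frac65$ and $v\le\frac{32}{25}$. Summing \eqref{eq:tangent} once more,
\[
V_L-\Lambda B=\delta\sum_{k=1}^L\Big[(S_k-\mathbf 1)\odot(B_kH_{k-1})+B_k(H_{k-1}-X)+S_k\odot(\alpha_kV_{k-1})\Big].
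\]
Since $\abs{\sigma'(z)-1}\le\abs z$, the entries of $S_k-\mathbf 1$ are at most $\norm{\alpha_kH_{k-1}}_F\le u/16$ in absolute value. Applying \eqref{eq:cs} to each of the three sums, we obtain
\[
\norm{V_L-\Lambda B}_F\le\frac{u^2+u+v}{16}\le\frac1{16}\cdot\frac{98}{25}<\frac14 .\qedhere
\]
\end{proof}

\subsection{Local convergence at every depth}\label{sec:convergence}

\begin{theorem}\label{thm:main}
Let $L\ge1$ and $T\ge0$. Under Assumption \ref{ass:weak}, if $\eta(t)\le N$ for all $t<T$, then
\[
J_L(A(t))\le\exp\Big(-\frac1{2N}\sum_{t'=0}^{t-1}\eta(t')\Big)J_0\qquad\text{for }t=0,\dots,T.
\]
\end{theorem}

\begin{proof}
We show by induction on $t\le T$ that
\begin{equation}\label{eq:invariant}
\norm{A(t)}_F+6\norm{R(t)}_F\le\frac1{16}.
\end{equation}
For $t=0$ this is (c). Suppose it holds at some $t<T$, and put $s\coloneqq\eta(t)/N\le1$ and $P\coloneqq DF(A(t))$. By Lemma \ref{lem:jacobian} and \eqref{eq:Lambda} we have $\norm P_2\le\frac{11}8$, so \eqref{eq:gd} gives
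\begin{equation}\label{eq:step}
\norm{\Delta A(t)}_F\le\frac{3s}2\norm{R(t)}_F .
\end{equation}
By \eqref{eq:invariant} and \eqref{eq:step}, the segment from $A(t)$ to $A(t+1)$ lies in the ball $\norm\alpha_F\le\frac1{16}$. The average $Q\coloneqq\int_0^1DF(A(t)+\theta\Delta A(t))\,\mathrm d\theta$ therefore also satisfies $\norm{Q-\Lambda}_2\le\frac14$, and
\[
\norm{QP^*-I}_2\le\norm{(Q-\Lambda)P^*}_2+\norm{\Lambda(P-\Lambda)^*}_2+\norm{\Lambda\Lambda^*-I}_2
\le\frac14\cdot\frac{11}8+\frac98\cdot\frac14+\frac18=\frac34 .
\]
By the fundamental theorem of calculus and \eqref{eq:gd},
\begin{equation}\label{eq:update}
R(t+1)=R(t)+Q\,\Delta A(t)=(1-s)R(t)+s\,(I-QP^*)R(t),
\end{equation}
and hence
\begin{equation}\label{eq:contraction}
\norm{R(t+1)}_F\le\Big(1-\frac s4\Big)\norm{R(t)}_F .
\end{equation}
From time $t$ to time $t+1$, the first term of \eqref{eq:invariant} grows by at most $\frac{3s}2\norm{R(t)}_F$ by \eqref{eq:step}, and the second falls by at least as much by \eqref{eq:contraction}. This closes the induction. So \eqref{eq:contraction} holds for all $t<T$, and the theorem follows from $(1-s/4)^2\le e^{-s/2}$.
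\end{proof}

The theorem of Cont, Rossier and Xu is the following statement for $L$ large enough.

\begin{corollary}[{\cite[Theorem 3.5]{CRX}}]\label{cor:crx}
Under Assumption \ref{ass:crx}, suppose that the learning rates and the horizon $T_L$ satisfy
\[
\eta(t)\le\frac1{160}N^{-1}d^{-1}e^{-10.5c_0}\quad\text{for }t<T_L,\qquad\sum_{t=0}^{T_L-1}\eta(t)\le d^{-1}\log L .
\]
Then, for $t=0,\dots,T_L$,
\[
J_L(A(t))\le\exp\Big(-\frac1{32}N^{-1}e^{-2c_0}\sum_{t'=0}^{t-1}\eta(t')\Big)J_0+34\,d\,c_0^4e^{6.4c_0}\Big(\sum_{t'=0}^{t-1}\eta(t')\Big)L^{-1}J_0 .
\]
\end{corollary}

\begin{proof}
Assumption \ref{ass:weak} holds by Section \ref{sec:model}, and $\eta(t)\le N$, so Theorem \ref{thm:main} applies. Since $\frac12\ge\frac1{32}e^{-2c_0}$, it bounds the loss by the first term alone.
\end{proof}

\begin{remark}
Suppose that Assumption \ref{ass:weak} holds and that $\eta(t)\le N$ for all $t$. Telescoping \eqref{eq:contraction} gives
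\begin{equation}\label{eq:sum}
\sum_{t\ge0}\frac{\eta(t)}N\norm{R(t)}_F\le4\norm{R(0)}_F .
\end{equation}
By \eqref{eq:step}, the path of the iterates has length at most $6\norm{R(0)}_F$. The weights therefore converge at each fixed depth, and their limit fits the data exactly if $\sum_t\eta(t)=\infty$. Moreover, \eqref{eq:update} gives $\norm{R(t+1)}_F\ge(1-7s/4)\norm{R(t)}_F$, so for $\eta(t)\le N/2$ the exponent in Theorem \ref{thm:main} is sharp up to an absolute factor.
\end{remark}

\subsection{Regularity of the weights across layers}\label{sec:layers}

Once convergence is known, bounds on individual layers follow from \eqref{eq:tangent} with two particular directions $B$.

\begin{proposition}\label{prop:layers}
Under Assumption \ref{ass:weak}, let $\eta(t)\le N$ for all $t$. Set $r\coloneqq\norm{R(0)}_F$ and $b\coloneqq\max_k\norm{A_k(0)}_F+6r\delta$. Then, for all $t$ and all layers,
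\[
\norm{A_k(t)}_F\le b,\qquad\norm{A_{k+1}(t)-A_k(t)}_F\le\norm{A_{k+1}(0)-A_k(0)}_F+24\,rb\,\delta .
\]
\end{proposition}

\begin{proof}
By \eqref{eq:gd} and \eqref{eq:sum}, every direction $B$ satisfies
\begin{equation}\label{eq:dual}
\abs{\langle A(t)-A(0),B\rangle}\le4r\sup_{t'}\norm{DF(A(t'))B}_F .
\end{equation}
We use the notation of the proof of Lemma \ref{lem:jacobian} at $\alpha=A(t')$. By \eqref{eq:invariant}, $\norm\alpha_F\le\frac1{16}$, so $u\le\frac65$. Let $G\in\R^{d\times d}$ with $\norm G_F=1$.

First take $B_k=G$ and all other components zero. Summing \eqref{eq:tangent} gives $v\le\delta u+v/16$, so $\norm{V_L}_F\le\frac32\delta$. Taking the supremum over $G$ in \eqref{eq:dual} yields $\norm{A_k(t)-A_k(0)}_F\le6r\delta$, which proves the first bound.

Next take $B_k=-G$, $B_{k+1}=G$ and all other components zero. Then $V_k=-\delta S_k\odot(GH_{k-1})$ and
\[
V_{k+1}=\delta\,(S_{k+1}-S_k)\odot(GH_{k-1})+\delta\,S_{k+1}\odot\big(G(H_k-H_{k-1})+\alpha_{k+1}V_k\big).
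\]
By the first bound and (a), the entries of $S_{k+1}-S_k$ are at most $2bu$ in absolute value, and both $\norm{H_k-H_{k-1}}_F$ and $\norm{\alpha_{k+1}V_k}_F$ are at most $\delta bu\le bu$. Hence $\norm{V_{k+1}}_F\le2(u^2+u)b\delta$. Summing \eqref{eq:tangent} over the remaining layers shows that $w\coloneqq\max_{j\ge k+1}\norm{V_j}_F$ satisfies $w\le\norm{V_{k+1}}_F+w/16$. Thus $\norm{V_L}_F\le\frac{16}{15}\cdot\frac{132}{25}b\delta\le6b\delta$, and the supremum over $G$ in \eqref{eq:dual} gives the second bound.
\end{proof}

Under Assumption \ref{ass:crx} we have $\max_k\norm{A_k(0)}_F\le\frac3{64}L^{-1}$, and $6r\le\frac1{64}$ by \eqref{eq:start}. The proposition then gives
\[
\norm{A_k(t)}_F\le\frac1{16}L^{-1/2},\qquad\norm{A_{k+1}(t)-A_k(t)}_F\le\frac1{10}L^{-1}
\]
for all $t$. A bound of the second kind is what \cite[Proposition 3.7]{CRX} takes from the original convergence proof in order to study the scaling limit of the weights.

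\section{Conclusion}

The convergence theorem of Cont, Rossier and Xu follows from one fact about the network: on a ball whose radius does not depend on the depth, the width or the number of samples, its Jacobian is close to that of a well-conditioned linear model. Neither large depth nor regularity across layers is needed. Like the original, our result is local and concerns nearly orthonormal inputs, which forces $N\le d$. For $N>d$ the map $\Lambda$ is not onto, so a proof in that regime would have to make use of the nonlinearity of $\sigma$.

\end{document}
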